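# Distance between Subdifferentials versus Distance between Slopes

Claude

*Autonomous unpublished manuscript*

Let $f$ and $g$ be lower semicontinuous proper convex functions on a Banach space of dimension at least two, where $f$ has bounded sublevel sets. Suppose that the epigraphs of their slopes are $\varepsilon$-close on a large ball. We show that, on bounded sets, their Lipschitz envelopes agree up to a constant and an error $O(\omega(\varepsilon))$, and the graphs of their subdifferentials are $O(\sqrt{\omega(\varepsilon)})$-close. Here $\omega(t\rho(t))=\rho(t)$, where $\rho$ is the modulus of smoothness of the norm. The first estimate is optimal for every norm. The second is optimal in Hilbert spaces, where it reads $\varepsilon^{1/3}$ and is attained already in the plane by a sequence with a fixed limit. It is also optimal in $\ell_p^n$ ($n\ge3$), $\ell_p$ and $L^p[0,1]$, where the exponents fill $[1/4,1/3]$. In dimension at least three, no norm gives an exponent above $1/3$.

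*Keywords:* Convex function, slope, subdifferential, epigraphical distance, rate of convergence, modulus of smoothness, renorming.

*2020 Mathematics Subject Classification:* Primary 49J52; secondary 49J53, 46B20.

## 1. Introduction

A lower semicontinuous proper convex function that is bounded below is determined, up to a constant, by its slope $s_f(x)=d(0,\partial f(x))$, see [4, 13, 17]. Daniilidis, Salas and Tapia-García [7] turned this into a scalar form of Attouch's theorem [2]: in Euclidean spaces, and for a limit bounded below, subdifferentials converge graphically exactly when slopes epi-converge. Pérez-Aros, Thibault and Zagrodny [15] gave a short proof and extended the equivalence to every finite-dimensional norm. Under a compactness type assumption they also obtained it in separable Banach spaces, see [14] for Asplund spaces. These theorems provide no rate. The passage from subdifferentials to slopes is $1$-Lipschitz, and our purpose is to find how much accuracy is lost on the way back.

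The closest quantitative result known to us is due to Daniilidis and Drusvyatskiy [6]. It concerns continuous convex functions on a Hilbert space which have minimizers and whose slopes are *uniformly* $\varepsilon$-close. It bounds the deviation of the values by $O(\sqrt\varepsilon)$, and by $O(\varepsilon)$ in $\mathbb R^n$, plus the deviation on the minimizers. As observed in [7], this does not cover epigraphical perturbations, in which the point where the slope is read may also move.

We show that such perturbations obey a different law, even in the plane. For functions with bounded sublevel sets on a Hilbert space of dimension at least two, an epigraphical error $\varepsilon$ on the slopes costs $\varepsilon^{2/3}$ on the values and $\varepsilon^{1/3}$ on the subdifferentials. Neither exponent can be improved. So the linear estimate of [6] has no epigraphical counterpart, while its dimension-free exponent $1/2$ improves for such functions under a weaker hypothesis on the slopes.

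For other norms the loss is governed by the modulus of smoothness. Still assuming bounded sublevel sets, but no compactness, we find the exact rate for values in every Banach space of dimension at least two. For subdifferentials we prove an upper bound in all these spaces and its optimality in the four classes listed in Theorem 6.1. In particular, although the equivalence in [15] holds for all norms on $\mathbb R^3$, every number in $[1/4,1/3]$ is its exact exponent for one of them.

Section 2 fixes the distances and the meaning of an exact rate. Section 3 contains the Euclidean example. The upper estimates are proved in Section 4, and Section 5 builds examples in general Banach spaces from almost flat parts of the dual sphere. Section 6 combines them in the main result, Theorem 6.1.

## 2. Notions and preliminary results

Below, $E$ is a real Banach space with $\dim E\ge2$, and $\mathbb B[x,r]$ is a closed ball. Dual norms are also written $\|\cdot\|$, and products carry the maximum norm. We denote by $\Gamma(E)$ the set of lower semicontinuous (lsc) proper convex functions on $E$. For $r\ge1$, let $\Gamma_r(E)$ consist of those $f\in\Gamma(E)$ that are bounded below and satisfy
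$$f(x)-\inf f\ge \|x\|/r-1\quad\text{for all }x\in E.$$
By convexity, $f\in\Gamma(E)$ has bounded sublevel sets if and only if it belongs to some $\Gamma_r(E)$.

### 2.1. Slopes and Lipschitz envelopes

The slope of $f\in\Gamma(E)$ is $s_f(x):=\inf\{\|x^*\|\mid x^*\in\partial f(x)\}$, and the infimum is attained when it is finite. For $x\in\operatorname{dom}f$ one has, see [1, Proposition 1.4.4],
$$s_f(x)=\sup_{y\ne x}\frac{(f(x)-f(y))^+}{\|x-y\|}=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\|x-y\|}.\tag{1}$$
Together with Ekeland's principle, this gives the following standard fact.

**(E)** If $f(x)\le\inf_{\mathbb B[x,b]}f+\delta<+\infty$ and $\delta/\lambda<b\le+\infty$, where $\delta,\lambda>0$, then some $y$ satisfies $\|y-x\|\le\delta/\lambda$, $f(y)\le f(x)$ and $s_f(y)\le\lambda$.

The Lipschitz envelope of $f$ is $f^{[r]}(x):=\inf_y\,(f(y)+r\|x-y\|)$. When finite, it is convex and is the greatest $r$-Lipschitz minorant of $f$. The next lemma is folklore.

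**Lemma 2.1.** *Let $f\in\Gamma(E)$ with $f^{[r]}$ finite, and let $\|x^*\|<r$. Then $x^*\in\partial f(x)$ if and only if $x^*\in\partial f^{[r]}(x)$, and in that case $f^{[r]}(x)=f(x)$. Consequently $s_{f^{[r]}}=\min\{s_f,r\}$.*

**Proof.** If $x^*\in\partial f(x)$, the corresponding affine minorant of $f$ also minorizes $f^{[r]}$, which gives one implication. Let $x^*\in\partial f^{[r]}(x)$ and $f(y_k)+r\|x-y_k\|\to f^{[r]}(x)$. Since $f^{[r]}(x)\le f(y_k)+\|x^*\|\|x-y_k\|$, we get $y_k\to x$. Lower semicontinuity yields $f(x)=f^{[r]}(x)$, whence $x^*\in\partial f(x)$. □

### 2.2. Distances and exact rates

For subsets $A,B$ of a normed space and $0<r\le+\infty$, the truncated Hausdorff distance of Attouch and Wets [3] is
$$\operatorname{haus}_r(A,B):=\max\Big\{\sup_{a\in A,\ \|a\|\le r}d(a,B),\ \sup_{b\in B,\ \|b\|\le r}d(b,A)\Big\},$$
with $\sup\emptyset=0$. In finite dimensions, Painlevé-Kuratowski convergence of nonempty closed sets amounts to convergence for every $\operatorname{haus}_r$ with $r<+\infty$, see [16, Chapter 4]. For $f,g\in\Gamma(E)$ put
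$$d^{\rm sl}_r(f,g):=\operatorname{haus}_r(\operatorname{epi}s_f,\operatorname{epi}s_g),\qquad d^{\partial}_r(f,g):=\operatorname{haus}_r(\operatorname{gph}\partial f,\operatorname{gph}\partial g).$$
The definitions give $d^{\rm sl}_r\le d^\partial_r$. If $f,g$ are bounded below and $r<+\infty$, we also put
$$d^{\rm val}_r(f,g):=\sup_{\mathbb B[0,r]}(f^{[r]}-g^{[r]})-\inf_{\mathbb B[0,r]}(f^{[r]}-g^{[r]}).$$
For $r$-Lipschitz functions this is the oscillation of $f-g$ on $\mathbb B[0,r]$.

**Definition 2.2.** A positive function $\varpi$ is the *exact rate for subdifferentials* in $(E,\|\cdot\|)$ if the following two conditions hold.

**(U)** For every $r\ge1$ there are reals $R,C,\varepsilon_0>0$ such that $d^\partial_r(f,g)\le C\varpi(\varepsilon)$ whenever $f\in\Gamma_r(E)$, $g\in\Gamma(E)$ and $d^{\rm sl}_R(f,g)<\varepsilon\le\varepsilon_0$.

**(L)** There are $r\ge1$ and $c>0$ such that, for every small $\varepsilon>0$, some $f,g\in\Gamma_r(E)$ satisfy $d^{\rm sl}_\infty(f,g)<\varepsilon$ and $d^\partial_r(f,g)\ge c\varpi(\varepsilon)$.

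The *exact rate for values* is defined with $d^{\rm val}_r$ in place of $d^\partial_r$.

Near zero, an exact rate is unique up to constant factors. Some normalization of $f$ is needed in (U): on $\mathbb R$, the functions $\max\{\pm x,-R-1\}$ have the same slope on $[-R,R]$ and opposite derivatives there.

### 2.3. Modulus of smoothness

The modulus of smoothness of $E$ is
$$\rho_E(t):=\sup\Big\{\tfrac12(\|x+ty\|+\|x-ty\|)-1\ \Big|\ \|x\|\le1,\ \|y\|\le1\Big\}.$$
It is continuous and increasing, and $\sqrt{1+t^2}-1\le\rho_E(t)\le t$, see [9] or [10, Section 1.e]. We can therefore define an increasing function $\omega_E$ by
$$\omega_E(\varepsilon):=\rho_E(t),\quad\text{where }\ t\rho_E(t)=\varepsilon.\tag{2}$$
For $\varepsilon\le1/3$ the bounds on $\rho_E$ give
$$t\le(3\varepsilon)^{1/3}\quad\text{and}\quad 3^{-1/3}\varepsilon^{2/3}\le\omega_E(\varepsilon)\le\varepsilon^{1/2}.\tag{3}$$
Since $\omega_E(\varepsilon)/\varepsilon=1/t$ decreases, we also have
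$$\omega_E(\kappa\varepsilon)\le\kappa\,\omega_E(\varepsilon)\quad\text{for }\kappa\ge1.\tag{4}$$

## 3. The Euclidean setting

We first show that the equivalence in [7] and [15, Theorem 3.2] can lose a cube root, even for a fixed limit. We start from two functions whose gradients differ by about $\theta$, but whose slopes differ only on the floor of a valley, and there by about $\theta^2$. Corrugating the floor with amplitude $\theta^3$ makes it longer, hence less steep, and removes this difference. Gaining length by corrugation is an idea that goes back to Nash [11].

**Theorem 3.1.** *Let $E$ be a Hilbert space with $\dim E\ge2$. There are $r\ge1$, $c,C>0$ and continuous functions $f,f_k\in\Gamma_r(E)$ such that, for all large $k$,*
$$d^{\rm sl}_\infty(f,f_k)\le C\,8^{-k}\quad\text{and}\quad d^\partial_r(f,f_k)\ge c\,2^{-k}.$$

**Proof.** It suffices to treat $E=\mathbb R^2$. Indeed, adding $\frac12\|z'\|^2$, where $z'$ is the component orthogonal to a plane, replaces $s_f$ by $(s_f^2+\|z'\|^2)^{1/2}$ and preserves both estimates.

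*Step 1: the limit function.* Fix a nonzero $C^\infty$ function $a$ supported in $[2,3]$, and put $\psi(s):=\frac18\int_0^s u\,a(u)^2\,du$. For $0<\theta\le1$, $s\in\mathbb R$ and $b\ge\theta$, let
$$\Phi_\pm(s,b):=\tfrac12(s^2+b^2)\pm\theta^2\psi(u),\qquad u:=\theta s/b.$$
The $b$-derivative of $\theta^2\psi(u)$ is $-\theta^2u\psi'(u)/b$, and its second derivatives are
$$\theta^4\psi''/b^2,\qquad-\theta^3(\psi'+u\psi'')/b^2,\qquad\theta^2(2u\psi'+u^2\psi'')/b^2.$$
Multiplying $a$ by a small constant independent of $\theta$, we may thus assume that $|a|\le1/50$, that $\psi'+|a|/2\le1/50$, and that
$$0\le D^2\Phi_\pm\le2I,\qquad\partial_b\Phi_\pm\ge3\theta/4,\qquad\partial_b\Phi_+\le b.\tag{5}$$

For $k\ge1$ let $p_k:=(\cos2^{-k},\sin2^{-k})$, and put $H(z):=\frac12\sup_k\|z+p_k\|^2$. Let $\Sigma_k$ be the open sector spanned by $p_k$ and $p_{k+1}$. These sectors are pairwise disjoint.

Given $k$, put $\theta:=\frac12\|p_k-p_{k+1}\|=\sin2^{-k-2}$. Use orthonormal coordinates $(s,y)$ with origin $-\frac12(p_k+p_{k+1})$ and with the $s$-axis directed by $p_k+p_{k+1}$. Writing $b:=|y|+\theta$, we have
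$$\Sigma_k=\{b\sqrt{1-\theta^2}<\theta s\},\qquad H=\tfrac12(s^2+b^2)\ \text{ on }\Sigma_k.$$
The function $\varphi_k:=\theta^2\psi(\theta s/b)$ is supported in the closed set $\{2b\le\theta s\}\subset\Sigma_k$. On $\Sigma_k$ we have $H\pm\varphi_k=\Phi_\pm(s,|y|+\theta)$, which is convex by (5). Hence every finite sum $H+\sum_i\pm\varphi_i$ is locally convex, and so convex. By uniform convergence,
$$f:=H-\sum_i\varphi_i\quad\text{and}\quad h:=f+2\varphi_k$$
are convex and continuous.

As $\varphi_k$ is homogeneous of degree zero in $(s,b)$, we have $\langle\nabla H,\nabla\varphi_k\rangle=0$ on $\Sigma_k\setminus\{y=0\}$. Therefore $s_h=s_f$ there. On the axis of $\Sigma_k$,
$$s_f(s,0)=m(s):=s-\theta^2\psi'(s),\qquad s_h(s,0)=s+\theta^2\psi'(s).$$
Thus $s_h=s_f$ everywhere outside the segment $[2,3]\times\{0\}$.

*Step 2: corrugation.* Fix a $C^\infty$ function $\chi$ with $|\chi|\le1$, equal to $1$ on $[2,3]$ and to $-1$ outside $[3/2,4]$. From now on $k$ is large, and the constants in $O(\cdot)$ depend only on $a$ and $\chi$. Put
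$$Q:=\,]\tfrac54,5[\,\times\,]-\tfrac\theta8,\tfrac\theta8[\ \subset\Sigma_k,\qquad Q':=[\tfrac32,4]\times[-8\theta^3,8\theta^3]\subset Q.$$
With $T:=s/\theta^2$, define on $Q$
$$w(s):=\theta^3a(s)\sin T,\qquad\gamma(s):=h(s,0)+\theta^4\big(\chi(s)+\psi'(s)\sin2T\big),$$
$$g(s,y):=\max_{|P|\le1/2}\Big(\gamma(s)+\theta P\,(y-w(s))-\tfrac12\theta^4P^2\Big).$$
Since $\gamma''-\theta Pw''\ge1-4\psi'-|a|/2-O(\theta^2)>0$, the function $g$ is convex. By (5),
$$g-h\le\theta^4(\chi+\psi'+|a|/2)-\theta|y|/4<0\quad\text{on }Q\setminus Q'.$$
Let $f_k:=\max\{g,h\}$ on $Q$ and $f_k:=h$ elsewhere. This function is convex, and $s_{f_k}=s_f$ outside $Q'$. The differences $f-H$ and $f_k-H$ are uniformly bounded, so $f$ and all $f_k$ belong to one class $\Gamma_r(E)$, with $r\ge8$.

The function $g$ is of class $C^1$. The maximizing $P$ is the projection of $(y-w)/\theta^3$ onto $[-\frac12,\frac12]$, and
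$$\nabla g=\Big(s+\theta^2\big[\psi'(1+2\cos2T)-Pa\cos T\big]+O(\theta^4),\ \theta P\Big).\tag{6}$$
From $8\psi'=sa^2$ we get $s^2a^2\cos^2T=4s\psi'(1+\cos2T)$. Squaring (6) therefore gives
$$\|\nabla g\|^2=m(s)^2+\theta^2(P-sa\cos T)^2+O(\theta^4).\tag{7}$$

*Step 3: the slopes.* On $Q'$ we have $\partial_s\varphi_k=\theta^2\psi'(s)+O(\theta^4)$. So the first coordinate of every subgradient of $f$ is $m(s)+O(\theta^4)$, and that of every subgradient of $h$ is $s+\theta^2\psi'(s)+O(\theta^4)$. In particular, for $s\in[3/2,4]$,
$$\inf_{|y|\le8\theta^3}s_f(s,y)=m(s)+O(\theta^4).\tag{8}$$
We claim that (8) also holds for $f_k$.

If $s\notin[2,3]$, all subgradients of $g$ and $h$ have first coordinate $s+O(\theta^4)$. At $y=0$ both functions have a subgradient whose second coordinate is zero. The claim follows in this case.

Let $s\in[2,3]$, and consider first a point of $Q'$ where $h\ge g$. Since $g\ge\gamma$, (5) gives
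$$|y|(\theta+|y|)\ge h(s,y)-h(s,0)\ge\tfrac{49}{50}\theta^4.$$
Hence $|y|\ge\frac34\theta^3$ and $P=\frac12\operatorname{sign}y$. Every convex combination of $\nabla g$ and $\nabla h$ then has second coordinate of modulus at least $\theta/2$, and first coordinate at least $s-\theta^2/50-O(\theta^4)$. Its squared norm is at least $s^2+(\frac14-\frac6{50})\theta^2-O(\theta^4)\ge m(s)^2$.

At points where $g>h$, (7) gives $s_{f_k}\ge m(s)-O(\theta^4)$. Finally, take $y=w(s)+\theta^3sa(s)\cos T$. Then $|y|<\frac34\theta^3$, so $g>h$, and (7) gives $s_{f_k}(s,y)=m(s)+O(\theta^4)$. This proves the claim.

The two slopes agree outside $Q'$, and their infima on each vertical section of $Q'$ agree up to $O(\theta^4)$. These sections have length $16\theta^3$, so $d^{\rm sl}_\infty(f,f_k)=O(\theta^3)$.

*Step 4: the subdifferentials.* Fix $u_0\in\,]2,3[$ with $\psi'(u_0)>0$, and let $z$ have coordinates $(2u_0,\theta)$. Both $z$ and $\nabla f(z)$ have norm at most $8$. On $\mathbb B[z,\theta/2]$ we have $f=\Phi_-(s,y+\theta)$ and $f_k=\Phi_+(s,y+\theta)$. For $z'$ in this ball, (5) yields
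$$\|\nabla f_k(z')-\nabla f(z)\|\ge2\|\nabla\varphi_k(z)\|-2\|z'-z\|\ge\theta u_0\psi'(u_0)-2\|z'-z\|.$$
Thus $d^\partial_r(f,f_k)\ge\theta\min\{\frac12,\frac13u_0\psi'(u_0)\}$. □

## 4. Upper estimates

The first lemma converts an error in the location of a slope into a relative error in its size. This is where the modulus of smoothness enters.

**Lemma 4.1.** *Let $G$ be convex and Lipschitz on $E$, let $v>0$ and $0<t\le1/2$, and put $U(x):=\inf_{\mathbb B[x,v]}G$. Then*
$$s_U(x)\le(1+4\rho_E(t))\,s_G(x')\quad\text{whenever }\|x'-x\|\le tv.$$

**Proof.** The function $U$ is convex and Lipschitz. Take $x^*\in\partial U(x)$. We may assume $\mu:=\|x^*\|>0$. For $\|w\|\le v$ we have $G(z)\ge U(z+w)\ge U(x)+\langle x^*,z+w-x\rangle$. Hence
$$G(z)\ge U(x)+\langle x^*,z-x\rangle+v\mu\quad\text{for all }z\in E.\tag{9}$$
Choose $w_k\in\mathbb B[0,v]$ with $G(x-w_k)\to U(x)$. By (9), $\langle x^*,w_k\rangle\to v\mu$.

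Put $h:=x'-x$ and $\alpha:=\langle x^*,h\rangle/\mu$, so that $|\alpha|\le v/2$. Then $\|w_k-h\|\ge v-\alpha-o(1)$, and
$$\|w_k+h\|\le2v(1+\rho_E(t))-\|w_k-h\|\le v+\alpha+2v\rho_E(t)+o(1).$$
Using (9) at $z=x'$ and then (1), we obtain
$$\mu(v+\alpha)\le\lim_k\big(G(x')-G(x-w_k)\big)\le s_G(x')\big(v+\alpha+2v\rho_E(t)\big).$$
It remains to divide by $v+\alpha\ge v/2$. □

The second lemma is a perturbed form of the comparison principle for slopes, see [8, 13, 17].

**Lemma 4.2.** *Let $F,U$ be convex and Lipschitz on $E$ with $\inf F=0$, and let $A,M,R,\delta>0$. Suppose that $S:=\{F\le M\}\subset\mathbb B[0,R]$ and that $s_U\le As_F+\delta$ on $S$. Then, with $D:=2R$, for all $x\in S$ and $z\in\mathbb B[0,R]$,*
$$U(x)-U(z)\le AF(x)+2\delta D\log\Big(1+\frac{M}{\delta D}\Big)+(3A+1)\delta D.$$

**Proof.** Let $\Theta(c):=Ac+2\delta D\log(1+c/(\delta D))$ and $\Psi:=\Theta\circ F-U$. The function $\Psi$ is continuous and bounded on $S$. Ekeland's principle gives $y\in S$ such that $\Psi(y)\le\Psi(x)$ and $y$ minimizes $\Psi+\frac\delta2\|\cdot-y\|$ on $S$.

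We claim that $\sigma:=s_F(y)\le3\delta$. If $\sigma>0$, choose $y_k\to y$ with $(F(y)-F(y_k))/\|y-y_k\|\to\sigma$. Then $y_k\in S$ for large $k$, and the minimality of $y$ gives
$$\Big(A+\frac{2\delta D}{F(y)+\delta D}\Big)\sigma\le s_U(y)+\frac\delta2\le A\sigma+\frac{3\delta}2.$$
By (1), $F(y)\le\sigma D$. Thus $2\sigma/(\sigma+\delta)\le3/2$, which proves the claim.

It follows that $U(y)-U(z)\le s_U(y)D\le(3A+1)\delta D$. We conclude by adding the inequality $U(x)-U(y)\le\Theta(F(x))$, which follows from $\Psi(y)\le\Psi(x)$. □

The last step of the next proof is the classical Brøndsted-Rockafellar argument [5], see also [12].

**Theorem 4.3.** *For every $r\ge1$ there are reals $R,C,\varepsilon_0>0$, depending only on $r$, with the following property. Let $E$ be a Banach space with $\dim E\ge2$, let $f\in\Gamma_r(E)$ and $g\in\Gamma(E)$, and suppose that $d^{\rm sl}_R(f,g)<\varepsilon\le\varepsilon_0$. Then $g$ is bounded below, and*
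$$d^{\rm val}_r(f,g)\le C\,\omega_E(\varepsilon),\qquad d^\partial_r(f,g)\le C\sqrt{\omega_E(\varepsilon)}.$$

**Proof.** For the first estimate take $M:=29r^2$ and $R:=28r(M+1)$. Throughout, $\varepsilon_0$ is small in terms of $r$ only, and we assume $\inf f=0$.

By (E) there is $x_0$ with $f(x_0)\le\varepsilon$ and $s_f(x_0)\le\varepsilon$, and then $\|x_0\|\le2r$. The hypothesis provides $x_1\in\mathbb B[0,3r]$ with $s_g(x_1)\le2\varepsilon<r$. Hence $F:=f^{[r]}$ and $G:=g^{[r]}$ are finite. Moreover $\inf F=0$ and $F\ge\|\cdot\|/r-1$. By Lemma 2.1, for every $x\in\mathbb B[0,R]$ there are $x',x''\in\mathbb B[x,\varepsilon]$ such that
$$s_G(x')\le s_F(x)+\varepsilon,\qquad s_F(x'')\le s_G(x)+\varepsilon.\tag{10}$$

*Step 1: the sublevel sets of $G$.* For $\|x\|\ge6r$, (1) gives
$$s_F(x)\ge\frac{F(x)-F(x_0)}{\|x-x_0\|}\ge\frac{\|x\|/r-2}{\|x\|+2r}\ge\frac1{2r}.\tag{11}$$
Normalize $G(x_1)=0$. Then $G\ge-36r\varepsilon\ge-1/2$ on $\mathbb B[0,15r]$.

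Suppose that $\|x\|=11r$ and $G(x)\le1/2$. Applying (E) on $\mathbb B[x,4r]$, we find $y\in\mathbb B[x,3r]$ with $s_G(y)\le1/(3r)$. This contradicts (10) and (11). So $G>1/2$ on the sphere of radius $11r$, and convexity gives $G(x)\ge\|x-x_1\|/(28r)$ outside it. Thus $G\in\Gamma_{28r}(E)$, and $g\ge G$ is bounded below.

We now change the normalization to $\inf G=0$. Both $F$ and $G$ are $r$-Lipschitz members of $\Gamma_{28r}(E)$ with infimum zero. Hence each of the sets $\{F\le M\}$ and $\{G\le M\}$ contains $\mathbb B[0,r]$ and is contained in $\mathbb B[0,R]$.

*Step 2: the values.* Let $v:=\omega_E(\varepsilon)$ and $t:=\varepsilon/v$, so that $\rho_E(t)=v$. By (3) we may assume $t\le1/2$ and $v\le1/4$. The function $U$ of Lemma 4.1 satisfies $G-rv\le U\le G$. That lemma and (10) give
$$s_U\le(1+4v)s_F+2\varepsilon\quad\text{on }\mathbb B[0,R].$$
Apply Lemma 4.2, letting $z$ run through a minimizing sequence of $G$. For $x\in\mathbb B[0,r]$ we get
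$$G(x)\le F(x)+(4M+r)v+C\varepsilon\log(1/\varepsilon).$$
The last term is $O(v)$ by (3). Since $F$ and $G$ can be interchanged, the first estimate is proved.

*Step 3: the subdifferentials.* As $\Gamma_r(E)\subset\Gamma_{r+1}(E)$, we may adjust the constants so that $d^{\rm val}_{r+1}(f,g)\le\delta:=C\omega_E(\varepsilon)<1$. Let $x^*\in\partial f(x)$ with $\|x\|,\|x^*\|\le r$. By Lemma 2.1, $x$ minimizes $f^{[r+1]}-x^*$. It therefore minimizes $g^{[r+1]}-x^*$ on $\mathbb B[x,1]$ up to $\delta$.

By (E) there is $(y,y^*)\in\operatorname{gph}\partial g^{[r+1]}$ within $\sqrt\delta$ of $(x,x^*)$. Since $\|y^*\|<r+1$, Lemma 2.1 gives $y^*\in\partial g(y)$. The same argument applies with $f$ and $g$ interchanged. □

## 5. Counterexamples in Banach spaces

The functions below live on a thin slab. Up to its thickness, the epigraph of the slope records only the least slope on each segment crossing the slab. We let the two faces of the slab take turns in carrying this least slope. While one face carries it, the function can be tilted unnoticed on the other.

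**Proposition 5.1.** *Let $n\ge12$ be an integer and $\tau:=1/n$. Let $\xi,\eta,\zeta\in E^*$ satisfy $\|\xi\|=1$, $\|\eta\|\ge\tau$, and either $\zeta=0$ or $\|\zeta\|\ge\tau$. Assume that*

(a) *$\|\xi+p\eta+q\zeta\|\le1+\tau/128$ for all $p,q\in[-1,1]$;*

(b) *$\|p\eta+q\zeta\|\ge\frac12\max\{\|p\eta\|,\|q\zeta\|\}$ for all $p,q\in\mathbb R$.*

*Then there are $f,g\in\Gamma_{100}(E)$ such that*
$$d^{\rm sl}_\infty(f,g)\le\frac{15\tau^2}{\|\eta\|},\qquad d^{\rm val}_{100}(f,g)\ge\frac\tau3,$$
*and, if $\zeta\ne0$,*
$$d^\partial_{100}(f,g)\ge\frac1{60}\min\Big\{\|\zeta\|,\frac{\tau}{\|\zeta\|}\Big\}.$$

**Proof.** *Step 1: coordinates.* Choose a unit vector $\bar u\in E^{**}$ with $\langle\bar u,\xi\rangle=1$. By (a), $|\langle\bar u,p\eta+q\zeta\rangle|\le\frac\tau{128}\max\{|p|,|q|\}$. Replace $\eta$ by $\eta-\langle\bar u,\eta\rangle\xi$ and $\zeta$ by $\zeta-\langle\bar u,\zeta\rangle\xi$. Their norms change by a relative amount of at most $1/128$, which the constants in the statement absorb. Now $\bar u$ annihilates $\eta$ and $\zeta$, condition (b) holds with $\frac13$ in place of $\frac12$, and
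$$\|\lambda\xi+p\eta+q\zeta\|\le\lambda+\tau/64\quad\text{for }\lambda\ge1,\ p,q\in[-1,1].\tag{12}$$

Every $x^*=\lambda\xi+p\eta+q\zeta$ satisfies $|\lambda|\le\|x^*\|$, and hence $\|p\eta\|,\|q\zeta\|\le6\|x^*\|$. By Helly's theorem, a functional on a finite-dimensional subspace of $E^*$ is represented by a vector of $E$ of almost the same norm. So there are $e_1,e_2,e_3\in E$, biorthogonal to $\xi,\eta,\zeta$, with
$$\|e_1\|\le2,\qquad\|e_2\|\le7/\|\eta\|,\qquad\|e_3\|\le7/\|\zeta\|.$$
If $\zeta=0$, we take $e_3:=0$ instead.

For $x\in E$ write
$$s:=\langle\xi,x\rangle,\qquad T:=s/\tau,\qquad Y:=\langle\eta,x\rangle/\tau^2,\qquad Z:=\langle\zeta,x\rangle/\tau.$$
Put $\Pi x:=x-se_1-\tau^2Ye_2-\tau Ze_3$, so that $\|\Pi\|\le17$. Both functions will have the domain
$$K:=\big\{x\ \big|\ 0\le s\le1,\ |Y|\le1,\ |Z|\le(2-s)/16,\ \|\Pi x\|\le34(2-s)\big\}.$$
This closed convex set lies in $\mathbb B[0,72]$, and all its constraints are strict at $e_1/2$. Its normal cone at a point is therefore generated by subgradients of the active constraints. These subgradients have the form
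$$\pm\xi,\qquad\pm\eta,\qquad\pm\zeta+\tfrac\tau{16}\xi,\qquad\Pi^*x^*+34\xi\ \text{ with }\|x^*\|\le1.\tag{13}$$
Here $-\xi$ occurs only when $s=0$, and $\pm\eta$ only when $Y=\pm1$.

*Step 2: the functions.* For $0\le j<n$ consider the affine functions
$$A_j:=s+\tau^2\Big(jT-\frac{j^2}2-\frac j8+(-1)^j\frac Y2+\Big\lfloor\frac j2\Big\rfloor Z\Big),\qquad B_j:=A_j+\frac32\tau^2(T-j-1).$$
The gradient of $A_j$ is
$$a_j^*=\lambda_j\xi+\tfrac12(-1)^j\eta+\tau\lfloor j/2\rfloor\zeta,\qquad\lambda_j:=1+j\tau,$$
and that of $B_j$ is $a_j^*+\frac32\tau\xi$. Let $\sigma_j$ be the distance from $0$ to the ray $a_j^*+\mathbb R_+(-1)^j\eta$. Using $\bar u$ and (12), we see that
$$\lambda_j\le\sigma_j\le\lambda_j+\tau/64.\tag{14}$$
In particular, the $\sigma_j$ increase. Let $\phi$ be the convex function on $\mathbb R$ with $\phi(0)=0$ and derivative $\sigma_j$ on $]j\tau,(j+1)\tau[$, the two end pieces being prolonged affinely. On $K$ put
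$$f:=\phi(s),\qquad g:=\max_{0\le j<n}\max\{A_j,B_j\},$$
and let $f=g=+\infty$ elsewhere. Since $K\subset\mathbb B[0,100]$, both functions belong to $\Gamma_{100}(E)$.

The functional $\bar u$ is nonnegative on all vectors in (13) except $-\xi$. Consequently, on $K$,
$$s_f=\sigma_j\ \text{ if }j<T\le j+1,\qquad s_f=0\ \text{ if }T=0.\tag{15}$$

*Step 3: the active pieces of $g$.* Let $x\in K$ with $j<T\le j+1$. We have $|Z|\le1/8$ and
$$A_{i+2}-B_i=\tau^2\big(\tfrac12(T-i-\tfrac32)+Z\big).$$
Hence $A_i<B_i$ for $i<j$, and $B_i<A_{i+2}$ for $i\le j-2$. This gives:

(i) The gradient of every active piece other than $A_j$ has $\xi$-coefficient at least $\lambda_j+\tau/2$.

For $i\ge j$ we have $A_{i+2}<B_i\le A_i$. So $g(x)$ is the maximum of those among $B_{j-1},A_j,A_{j+1}$ that are defined. For suitable $\kappa,\kappa'\in\{0,1\}$,
$$\tau^{-2}(A_{j+1}-A_j)=\big[T-j-\tfrac58+\kappa Z\big]-(-1)^jY,$$
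$$\tau^{-2}(B_{j-1}-A_j)=\big[\tfrac12(T-j)-\tfrac38-\kappa'Z\big]-(-1)^jY.$$
Both brackets lie in $[-\frac34,\frac12]$. Therefore:

(ii) $A_j$ is active if $Y=(-1)^j$, and inactive if $Y=-(-1)^j$.

*Step 4: the slope of $g$.* For $x$ as in Step 3, we claim that
$$s_g(x)\ge\sigma_j,\quad\text{with equality if }Y=(-1)^j.\tag{16}$$
Recall that $\partial g(x)$ is the sum of the normal cone to $K$ and the convex hull of the active gradients. If $Y=-(-1)^j$, then (i), (ii) and (14) show that $\bar u\ge\lambda_j+\tau/2>\sigma_j$ on $\partial g(x)$.

Suppose that $Y\ne-(-1)^j$. Separating the ray that defines $\sigma_j$ from the open ball of radius $\sigma_j$, we obtain a unit vector $u\in E^{**}$ with
$$\langle u,a_j^*\rangle\ge\sigma_j,\qquad(-1)^j\langle u,\eta\rangle\ge0.$$
By (12) and (14), the vectors $a_j^*\pm\eta/2$ and $a_j^*\pm\zeta/2$ have norm at most $\sigma_j+\tau/64$. It follows that
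$$|\langle u,\eta\rangle|\le\tau/32,\qquad|\langle u,\zeta\rangle|\le\tau/32.$$
Then $\lambda_j\langle u,\xi\rangle\ge\lambda_j-\tau/32$, so $\langle u,\xi\rangle\ge1/2$. Hence $u$ is nonnegative on every vector in (13) that can occur at $x$. By (i), every active gradient $b^*\ne a_j^*$ satisfies
$$\langle u,b^*-a_j^*\rangle\ge\tau/4-\tau/32-\tau/64>0.$$
Thus $u\ge\sigma_j$ on $\partial g(x)$, which proves the inequality in (16). If $Y=(-1)^j$, then $\partial g(x)$ contains the whole ray by (ii), and equality holds.

When $T=0$ we have $g=\max\{A_0,A_1\}$, and both pieces are active at $Y=-5/8$. As $\frac12(a_0^*+a_1^*)=(1+\frac\tau2)\xi$ and $-\xi$ is normal to $K$, we get $s_g=0$ there.

Comparing with (15), we see that $s_g\ge s_f$. Moreover, every $x\in K$ can be moved along $e_2$, changing only $Y$, to a point where $s_g$ equals $s_f(x)$. Hence
$$d^{\rm sl}_\infty(f,g)\le2\tau^2\|e_2\|\le14\tau^2/\|\eta\|.$$

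*Step 5: the values.* At $x_0:=-\frac58\tau^2e_2$ we have $g(x_0)<0=f(x_0)$. At $x_1:=e_1+(-1)^{n-1}\tau^2e_2$ we have
$$g(x_1)=A_{n-1}(x_1)=\frac32-\frac\tau8+\frac{\tau^2}8,\qquad f(x_1)=\tau\sum_j\sigma_j\le\frac32-\frac\tau2+\frac\tau{64}.$$
Both slopes are at most $2$ at these points, so the envelopes agree there with the functions by Lemma 2.1. Thus $d^{\rm val}_{100}(f,g)\ge\tau/3$.

*Step 6: the subdifferentials.* Let $\zeta\ne0$ and $x:=\frac34e_1$, and choose $j$ with $x^*:=\sigma_j\xi\in\partial f(x)$. Suppose that $(y,y^*)\in\operatorname{gph}\partial g$ lies at distance $\delta<\min\{1/4,\tau/(16\|\zeta\|)\}$ from $(x,x^*)$.

Then $1/2<\langle\xi,y\rangle<1$, and only the constraints on $Y$ can be active at $y$. By Step 3, every piece active at $y$ has index $i>n/2-2$, so its $\zeta$-coefficient is at least $\frac14-\frac32\tau\ge\frac18$. Hence $\langle y^*-x^*,e_3\rangle\ge1/8$, which forces $\delta\ge\|\zeta\|/56$. This proves the last estimate. □

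The almost flat segments needed in (a) come from the argument behind Lindenstrauss' duality formula [9].

**Lemma 5.2.** *Let $0<t<1$ and $v:=\rho_E(t)$. There are unit vectors $\xi,\eta_0\in E^*$ such that $\|\xi+p\eta_0\|\le1+t|p|$ whenever $|p|\le v/(2t)$.*

**Proof.** Choose $x,y\in\mathbb B[0,1]$ with $\|x+ty\|+\|x-ty\|\ge2+v$. Write unit functionals norming $x\pm ty$ in the form $m^*\pm d^*$. Then $\|m^*\|,\|d^*\|\le1$ and $\|m^*\|+t\|d^*\|\ge1+v/2$. Therefore $m^*\ne0$, $\|d^*\|\ge v/(2t)$ and
$$\|m^*\pm d^*\|=1\le\|m^*\|+t\|d^*\|.$$
With $\xi:=m^*/\|m^*\|$ and $\eta_0:=d^*/\|d^*\|$, the required inequality holds for $|p|=\|d^*\|/\|m^*\|$. By convexity it holds for all smaller $|p|$. □

## 6. Exact rates for subdifferentials and values

We can now match the two kinds of estimates. Recall that the rates of Definition 2.2 refer to functions $f$ with bounded sublevel sets.

**Theorem 6.1.** *Let $(E,\|\cdot\|)$ be a Banach space with $\dim E\ge2$.*

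(a) *The exact rate for values is $\omega_E$.*

(b) *For subdifferentials, (U) holds with $\sqrt{\omega_E}$, hence with $\varepsilon^{1/4}$. If $\dim E\ge3$, then (L) holds with $\varepsilon^{1/3}$.*

(c) *The exact rate for subdifferentials is $\sqrt{\omega_E}$ in each of the following cases:*

- (c1) *$E$ is a Hilbert space;*
- (c2) *$\dim E\ge3$ and $\rho_E(t)=O(t^2)$;*
- (c3) *$\dim E\ge3$ and $\rho_{E^*}(t)=O(t^2)$;*
- (c4) *the unit sphere of $E^*$ contains a two-dimensional convex set.*

**Proof.** All the upper bounds follow from Theorem 4.3 and (3). For (L), in view of (4), it is enough to find pairs with $d^{\rm sl}_\infty(f,g)=O(\varepsilon)$.

(a) For small $\varepsilon$ let $v:=\omega_E(\varepsilon)$, $t:=\varepsilon/v$ and $n:=\lceil1/v\rceil$. Then $v/2\le\tau\le v$. By (3) we may assume $n\ge12$ and $t\le1/256$. Take $\xi,\eta_0$ from Lemma 5.2 and put $\eta:=\tau\eta_0/(256t)$. Then $\|\eta\|\ge\tau$ and
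$$\|\xi+2p\eta\|\le1+\tau/128\quad\text{for }|p|\le1.\tag{17}$$
Proposition 5.1 with $\zeta=0$ gives $d^{\rm sl}_\infty(f,g)\le3840\,t\tau\le3840\,\varepsilon$ and $d^{\rm val}_{100}(f,g)\ge v/6$.

(b) Take a three-dimensional subspace of $E^*$. By John's theorem it carries a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt3\,\|\cdot\|$, and a vector $\xi$ with $\|\xi\|=|\xi|=1$. Complete $\xi$ to an orthogonal system with $|\eta|=|\zeta|=\sqrt\tau/12$. For small $\tau$ the hypotheses of Proposition 5.1 hold. We obtain $d^{\rm sl}_\infty(f,g)=O(\tau^{3/2})$ and $d^\partial_{100}(f,g)\ge c\sqrt\tau$. Now take $n:=\lceil\varepsilon^{-2/3}\rceil$.

(c) In cases (c1) and (c2), (2) and (3) show that $\omega_E(\varepsilon)$ has order $\varepsilon^{2/3}$. Then (L) follows from Theorem 3.1 and from (b), respectively.

In case (c3), let $\rho_{E^*}(t)\le\kappa t^2$, and keep $\tau,\xi,\eta$ from the proof of (a). Choose unit vectors $u_0,u_1\in E^{**}$ norming $\xi$ and $\eta$. Since $\dim E\ge3$, their common kernel contains some $\zeta$ with $\|\zeta\|=\frac1{32}\sqrt{\tau/\kappa}$. This norm exceeds $\tau$ for small $\tau$. As $\|\xi\pm2q\zeta\|\ge1$, we have
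$$\|\xi+2q\zeta\|\le1+2\rho_{E^*}(2\|\zeta\|)\le1+\tau/128\quad\text{for }|q|\le1.$$
Averaging with (17) gives condition (a) of Proposition 5.1. Using $u_1$ we get $\|p\eta\|\le\|p\eta+q\zeta\|$, and hence $\|q\zeta\|\le2\|p\eta+q\zeta\|$. This is condition (b). The resulting pair satisfies $d^{\rm sl}_\infty(f,g)\le3840\,\varepsilon$ and $d^\partial_{100}(f,g)\ge c\sqrt v$.

In case (c4), let $\xi$ be a relative interior point of the given set. Let $\eta,\zeta_0$ be an Auerbach basis of the plane parallel to it, scaled so that all points $\xi\pm\eta\pm\zeta_0$ belong to the set. For small $\tau$, Proposition 5.1 applies with $\zeta:=\sqrt\tau\,\zeta_0$. It gives $d^{\rm sl}_\infty(f,g)=O(\tau^2)$ and $d^\partial_{100}(f,g)\ge c\sqrt\tau$. Taking $n:=\lceil\varepsilon^{-1/2}\rceil$, we obtain (L) with $\varepsilon^{1/4}\ge\sqrt{\omega_E(\varepsilon)}$. □

**Corollary 6.2.** *In $\ell_p^n$ with $n\ge3$, in $\ell_p$ and in $L^p[0,1]$, the exact rates are as follows.*

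| | values | subdifferentials |
|---|---|---|
| $1\le p\le2$ | $\varepsilon^{p/(p+1)}$ | $\varepsilon^{p/(2p+2)}$ |
| $2\le p<\infty$ | $\varepsilon^{2/3}$ | $\varepsilon^{1/3}$ |
| $p=\infty$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ |

**Proof.** For $1<p<\infty$ the modulus of smoothness of these spaces has order $t^{\min\{p,2\}}$ near zero, see [10, Section 1.e]. Thus (c2) applies for $p\ge2$, and (c3) for $p\le2$. For $p\in\{1,\infty\}$ we have $\rho_E(t)=t$. The dual then contains $\ell_\infty^3$ or $\ell_1^3$ isometrically, so (c4) applies. The exponents follow from (2). □

**Remark 6.3.** By (2), $\omega_E(\varepsilon)^2/\varepsilon=\rho_E(t)/t$. So the exact rate for values is $o(\sqrt\varepsilon)$ if and only if the norm is uniformly smooth.

For subdifferentials, we have not proved that $\sqrt{\omega_E}$ is exact for every norm. Outside the cases in Theorem 6.1(c), and in particular in non-Euclidean planes, we obtain only what is stated in Theorem 6.1(b).
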